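# De-Biased Machine Learning of Regularized Approximations without Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that linear functionals of $\ell_1$-regularized approximations to a regression function admit efficient root-$n$ inference without any sparsity. The regression and the Riesz representer may both be dense, the Gram matrix may be singular, and the dictionary may be exponentially large in a power of $n$. The approximation is a population object. It satisfies the optimality conditions of the population Lasso at level $\lambda$ up to a slack $\eta$, and both $\lambda$ and $\eta$ may be within logarithmic factors of $n^{-1/2}$. The estimator solves the sample version of these conditions with random complex weights. Its real part is de-biased, and its imaginary part supplies the standard error. Lower bounds show that neither $\lambda$ nor $\eta$ can be reduced by more than logarithmic factors, however the approximation is selected and estimated. The main result is non-asymptotic.

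**Keywords:** Dense Models, De-biased Machine Learning, Regularized Riesz Representers, Misspecification, Complex Weights

## 1. Introduction

Let $W=(Y,X)$ have law $P$, let $F$ be the law of $X$, and let $\gamma^*(x)=\mathrm E[Y\mid X=x]$. Let $b$ be a dictionary of $p$ functions of $X$, where $p$ may far exceed the sample size $n$. A regularized approximation to $\gamma^*$ is a function $\gamma_0=b'\beta_0$, where $\beta_0$ has small $\ell_1$ norm and satisfies
$$\|\mathrm E\,b(X)(Y-b(X)'\beta_0)\|_\infty\le\lambda .$$
The parameter of interest is $\theta_0=\mathrm E\,m(W,\gamma_0)$, where $m$ is known and linear in its second argument.

**Example 1 (Average Derivative)** $m(W,\gamma)=v'\nabla\gamma(X)$ for a given direction $v$.

**Example 2 (Average Treatment Effect)** $X=(D,Z)$ and $m(W,\gamma)=\gamma(1,Z)-\gamma(0,Z)$.

**Example 3 (Explained Second Moment)** $m(W,\gamma)=Y\gamma(X)$.

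Chernozhukov, Newey and Robins (2018), henceforth CNR, proposed $\theta_0$ as a target that keeps its meaning when $\gamma^*$ is not well approximated. Their theory needs $\lambda=o(n^{-1/2})$, so that the regularization of the target is negligible. It also needs either the regression or the Riesz representer to have effective dimension well below $\sqrt n$.

For the ideal target $\theta^*=\mathrm E\,m(W,\gamma^*)$, a restriction of the second kind is necessary (Cai and Guo, 2017; Bradic et al., 2019). This leaves open the question that motivates a regularized target: if the regularization is allowed to bind, can sparsity be dropped altogether?

We show that it can. We smooth the corner of the $\ell_1$ penalty, which perturbs the population Lasso conditions by at most $\eta\le\lambda/2$. We then construct $\hat\theta$ such that
$$\sqrt n(\hat\theta-\theta_0)=n^{-1/2}\sum_{i=1}^n\psi_0(W_i)+o_P(1)\qquad\text{whenever}\qquad \eta\gg\frac{\sigma^3\log^{3/2}(pn)}{\sqrt n}.$$
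Here $\psi_0$ is the efficient influence function. The constant $\sigma$ bounds the mean-square continuity of $m$ and the size of the outcome and the population fits.

At this level of regularization, nearly $n$ of the $p$ terms can be active. The target is also strongly nonlinear in each of $p$ moments, on a scale barely above their sampling error. We handle this with complex observation weights that have mean one and vanishing higher moments. When the observations are inserted one at a time, holomorphic functions of the fit become approximate martingales. This keeps all $p$ residual moments close to their population values, which in turn keeps the fit in the region where it is holomorphic.

The results have the following features and limitations.

1. There is no sparsity condition, product-rate condition, eigenvalue condition, or assumed bound on $\ell_1$ norms.
2. The target is deterministic, and no sample splitting is used.
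3. A doubly robust version of the target is covered as well. In the sparse regime, the same confidence interval covers $\theta^*$.
4. The restrictions on $\lambda$ and $\eta$ are necessary up to logarithms. If $\lambda\le0.1\sqrt{\log p/n}$, even consistency can be impossible. Without smoothing, root-$n$ estimation fails whenever $n^{-1/2}\le\lambda\to0$.
5. We do not determine the exact logarithmic factors, and we require mean-square continuity of $m$.

The de-biased Lasso (Zhang and Zhang, 2014) and automatic de-biasing (CNR; Chernozhukov, Newey and Singh, 2022) need at least one nuisance function to be learnable at rate $n^{-1/4}$. So do the refinements of Bradic et al. (2019) and Gu et al. (2026). Without sparsity, higher-order influence functions and related expansions give root-$n$ inference in dimension $o(n)$, up to logarithms (Robins et al., 2008; Liu et al., 2017; Chang and Kuchibhotla, 2026). Lu (2026) shows that root-$n$ estimation of dense unregularized coefficients already fails when $p/n$ tends to a constant above one. Rinaldo et al. (2019) obtain assumption-lean inference for a random, sample-selected target. Louart (2026) proves a central limit theorem for quadratically regularized estimators around their own expectation when $p=O(n)$. To our knowledge, no earlier result covers an $\ell_1$-regularized population target near the noise level without sparsity.

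Several ingredients have precedents. The penalty is the hypentropy of Ghai et al. (2020). Imaginary noise is a known device for bias correction under Gaussian measurement error (Stefanski and Cook, 1995). Random roots of unity are used to cancel unwanted terms in streaming algorithms (Manjunath et al., 2011). Student intervals from a few replicates appear in Lam (2022). Our lower bounds adapt the standard sparse mixture argument and the moment matching of Cai and Low (2011).

**Notation.** The data $W_1,\dots,W_n$ are i.i.d. with $n\ge3$, and everything may depend on $n$. Put
$$\ell=\log(pn),\qquad G=\mathrm E\,bb',\qquad \mu=\mathrm E\,Yb,\qquad M=\mathrm E\,m(W,b),$$
where $m(W,b)=(m(W,b_j))_{j\le p}$. A prime denotes transposition without conjugation, a dot denotes a derivative, and $e_j$ is the $j$th coordinate vector. For a real positive semidefinite $H$ and $v\in\mathbb C^p$, let $\|v\|_H^2=\bar v'Hv$. Scalar functions act on vectors coordinatewise. The letter $C$ denotes absolute constants.

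## 2. De-Biased Estimation with Complex Weights

### 2.1. Regularized Approximations to the Regression and the Riesz Representer

Throughout, $0<\lambda\le1$.

**Definition 1 (Regularized Solution)** *A vector $t\in\mathbb R^p$ is a $(\lambda,\eta)$-solution of $Gt=\mu$ if $u=\mu-Gt$ satisfies*
$$\|u\|_\infty\le\lambda,\qquad \operatorname{sign}(t_j)\,u_j\ge\lambda-\eta\ \text{ whenever }|t_j|\ge(pn)^{-2}.$$

The population Lasso is a $(\lambda,0)$-solution. When $\eta\ge2\lambda$, the definition reduces to the constraint used by CNR.

**Definition 2 (Smoothed Approximations)** *For $0<\eta\le\lambda/2$, let*
$$\tau=\frac{\eta}{3\ell},\qquad a=pn\,e^{-\lambda/\tau},\qquad q(t)=\tau\operatorname{arcsinh}(t/a).$$
*For $s\in[0,1]$, define $\beta(s),\rho(s)\in\mathbb R^p$ by*
$$G\beta+q(\beta)=s\mu,\qquad G\rho+q(\rho)=sM.\tag{1}$$
*Put $\beta_0=\beta(1)$, $\rho_0=\rho(1)$, $\gamma_0=b'\beta_0$ and $\alpha_0=b'\rho_0$.*

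The function $q$ is a smooth version of $\lambda\operatorname{sign}(t)$. The curves in (1) are population regularization paths, and $\alpha_0$ is the regularized Riesz representer. We treat two targets together. For $c\in\{0,1\}$, let
$$S_c(W;\beta,\rho)=m(W,b)'\beta+c\,(b'\rho)(Y-b'\beta),\qquad \theta_c=\mathrm E\,S_c(W;\beta_0,\rho_0).$$
Thus $\theta_0=\mathrm E\,m(W,\gamma_0)$, and $\theta_1$ is its doubly robust version.

We use two conditions, with a constant $\sigma\ge1$ that may grow with $n$.

**R.1** *We have $\|b\|_\infty\le1$ and $\|m(W,b)\|_\infty\le\sigma$ everywhere. For both $z=Yb$ and $z=m(W,b)$, $\ \mathrm E(z'v)^2\le\sigma^2v'Gv$ for all $v\in\mathbb R^p$.*

**R.2** *For each $s\in[0,1]$, $\ P\big(|Y|\vee|b'\beta(s)|\vee|b'\rho(s)|>\sigma\big)\le n^{-6}$.*

Define
$$\kappa=(\sigma/\tau)^2,\qquad \varepsilon=\sqrt{\kappa\ell/n}=\frac{3\sigma\ell^{3/2}}{\eta\sqrt n}.$$

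**Lemma 1 (Properties of the Approximations)** *Under R.1, the equations (1) have unique solutions. Let $t=t(s)$ be either solution, let $z$ be the corresponding vector in R.1, and let $H=G+\operatorname{diag}\dot q(t)$. Then*
$$\|t\|_H\le\sigma,\qquad \frac{\|t\|_1}{\tau}\le\sum_j\frac1{\dot q(t_j)}\le\kappa,\qquad \|q(t(s))-q(t(\tilde s))\|_\infty\le2\sigma|s-\tilde s|.$$
*If $\varepsilon\le1$, then $t$ is a $(\lambda,\eta)$-solution of $Gt=s\mathrm Ez$. In that case also $\|t\|_1\le5\|\bar t\|_1+2n^{-2}$ for every $\bar t$ with $\|\mathrm Ez-G\bar t\|_\infty\le\lambda/4$.*

The lemma implies $\|v\|_1^2\le\kappa\|v\|_H^2$ for all $v$. So $\kappa$ plays the role of CNR's effective dimension. Here it is controlled by the penalty rather than by an assumption.

**Remark 1 (The Conditions)** For bounded $Y$, R.1 holds in Example 3, and it holds in Example 2 under overlap. Suppose R.1 holds with a fixed constant. If $Y$ is sub-Gaussian and each $b'v$ is sub-Gaussian with scale $O(\|v\|_G)$, Lemma 1 gives R.2 with $\sigma=O(\sqrt{\log n})$, whatever the coefficients are. If $Y$ is bounded and both moment equations have approximate solutions of $\ell_1$ norm at most $B$, as in CNR, it gives R.2 with $\sigma=O(1+B)$ for any design.

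### 2.2. The Estimator

Let $w=2e^{\mathrm iU}$, where $U$ has density $(1+\cos u)/(2\pi)$ on $[-\pi,\pi]$. Then $\mathrm Ew=1$ and $\mathrm Ew^k=0$ for every $k\ge2$. Hence
$$\mathrm Ef(w)=f(0)+\dot f(0)\qquad\text{for every } f\text{ holomorphic on }\{|w|<3\}.\tag{2}$$
We extend $q$ to the complex domain as the inverse of $\varphi(u)=a\sinh(u/\tau)$, which is biholomorphic on the strip $|\operatorname{Im}u|<\pi\tau/2$.

**Definition 3 (Complex-Weighted Estimator)** *Draw i.i.d. copies $w_1,\dots,w_n$ of $w$, independently of the data. Write $\hat{\mathbb E}f=\sum_iw_if(W_i)/\sum_iw_i$, and let $\hat G,\hat\mu,\hat M$ be the corresponding weighted moments. Follow the continuous paths of nonsingular roots of*
$$\hat G\beta+q(\beta)=s\hat\mu,\qquad \hat G\rho+q(\rho)=s\hat M$$
*from zero at $s=0$ to $(\hat\beta,\hat\rho)$ at $s=1$. Put $\tilde\theta=\hat{\mathbb E}S_c(W;\hat\beta,\hat\rho)$, or $\tilde\theta=0$ if a path does not exist. From $K$ independent draws of the weights, form*
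$$\hat\theta=\frac1K\sum_{k=1}^K\operatorname{Re}\tilde\theta_k,\qquad \widehat{\mathrm{se}}^2=\frac{1+1/K}{2K}\sum_{k=1}^K(\operatorname{Im}\tilde\theta_k)^2.$$

The paths are unique when they exist. For instance, the first solves the differential equation $\partial_s\beta=(\hat G+\operatorname{diag}\dot q(\beta))^{-1}\hat\mu$. When $c=0$, everything involving $\rho$ may be omitted from the estimator, from R.2 and from the proof.

### 2.3. Properties of the Estimator

Let $H_\beta=G+\operatorname{diag}\dot q(\beta_0)$ and $H_\rho=G+\operatorname{diag}\dot q(\rho_0)$. Implicit differentiation of (1) shows that the efficient influence function of $\theta_c$ in the nonparametric model is
$$\begin{aligned}\psi_c(W)={}&S_c(W;\beta_0,\rho_0)-\theta_c+(M-cG\rho_0)'H_\beta^{-1}\{b(Y-b'\beta_0)-q(\beta_0)\}\\&+c\,q(\beta_0)'H_\rho^{-1}\{m(W,b)-bb'\rho_0-q(\rho_0)\}.\end{aligned}$$
Let $V=\mathrm E\psi_c^2$.

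**Theorem 1 (Linear Expansion without Sparsity)** *There are absolute constants $\varepsilon_0,C>0$ such that the following holds. Suppose R.1 and R.2 hold and $\varepsilon\le\varepsilon_0$. Then $V\le C\sigma^4$. Moreover, there is an event $\mathcal E$ of probability at least $1-Cn^{-4}$ on which the paths in Definition 3 exist, and*
$$\mathrm E\left[\Big|\sqrt n(\tilde\theta-\theta_c)-\frac1{\sqrt n}\sum_{i=1}^nw_i\psi_c(W_i)\Big|^2\,1_{\mathcal E}\right]\le C\sigma^4\varepsilon^2 .$$

**Corollary 1 (Efficiency and Uniform Inference)** *Consider any sequence of laws satisfying R.1 and R.2 with*
$$\varepsilon\to0,\qquad \sigma^2\varepsilon/\sqrt V\to0,\qquad \mathrm E|\psi_c|^3/(V^{3/2}\sqrt n)\to0 .$$
*If $K$ is fixed, $(\hat\theta-\theta_c)/\widehat{\mathrm{se}}$ converges in law to Student's $t_K$. If $K\to\infty$ with $K\le n$, then*
$$\sqrt{n/V}\,(\hat\theta-\theta_c)=\frac1{\sqrt{nV}}\sum_{i=1}^n\psi_c(W_i)+o_P(1)\rightsquigarrow N(0,1),\qquad \frac{n\,\widehat{\mathrm{se}}^2}{V}\to_P1 .$$

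Since the sequence is arbitrary, the conclusions are uniform over any class on which the conditions hold uniformly.

**Remark 2 (Both Parameters Can Be Dense)** Take $G=I$ and $\gamma^*=b'\mu$. Suppose $\mu$ and $M$ each have $k=n^{0.99}$ nonzero entries of size $k^{-1/2}$, in unknown positions. Both effective dimensions are then far above $\sqrt n$. When $\lambda$ is $n^{-1/2}$ times a power of $\log n$, the approximation still retains essentially all of the signal, because $\|\gamma_0-\gamma^*\|_{P,2}\le\lambda\sqrt k\to0$.

We next relate $\theta_1$ to the ideal target. Suppose $\gamma\mapsto\mathrm E\,m(W,\gamma)$ has a Riesz representer $\alpha^*$ on a closed subspace of $L^2(F)$ containing $\gamma^*$ and $b$. Write $\gamma^*=b'\beta^*+r_\gamma$ and $\alpha^*=b'\rho^*+r_\alpha$, with residuals orthogonal to $b$.

**Corollary 2 (Inference on the Ideal Target)** *Under the conditions of Corollary 1, with $c=1$ and $K\to\infty$, the two-sided normal interval has asymptotically nominal coverage for $\theta^*$ if and only if*
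$$\theta^*-\theta_1=\mathrm E(\alpha^*-\alpha_0)(\gamma^*-\gamma_0)=o(\sqrt{V/n}).$$
*If $G\succeq k_0I$ with $k_0>0$, then*
$$|\theta^*-\theta_1|\le|\mathrm E\,r_\alpha r_\gamma|+2k_0^{-1}\lambda^2\big(\|\beta^*\|_0\wedge\|\rho^*\|_0\big)+n^{-2}.$$

For well-conditioned designs, this recovers CNR's regime of one sparse parameter, up to logarithms. Outside that regime, the interval continues to cover $\theta_1$.

### 2.4. Sharpness of the Conditions

Let $\mathcal P$ be the set of laws with $G=I$ that satisfy R.1 and R.2 with $\sigma=C_0\sqrt{\log n}$, for all tuning parameters in Definition 2. Here $C_0$ is a sufficiently large absolute constant.

**Theorem 2 (Regularization and Smoothing Are Both Necessary)** *Let $P\mapsto\beta(P)$ be any rule that selects a $(\lambda,\eta)$-solution of $G\beta=\mu$, and let $\theta(P)=M'\beta(P)$. Then*
$$\liminf_{n\to\infty}\ \inf_{\check\theta}\ \sup_{P\in\mathcal P}\ \mathrm P_P\big(|\check\theta-\theta(P)|\ge r_n\big)\ge\tfrac12$$
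*in each of the following cases, where $b(x)=x$ and $c_0>0$ is an absolute constant.*

*(a) The functional is that of Example 3, $n^3\le p\le e^n$, $\lambda\le0.1\sqrt{\log p/n}$, $\eta$ is arbitrary, and $r_n=1/50$.*

*(b) The functional is that of Example 1 for a suitable unit direction, $p\ge n$, $n^{-1/2}\le\lambda\to0$, and*
$$\eta\le\frac{c_0}{\sqrt n\log(1/\lambda)},\qquad r_n=\frac{c_0}{\lambda\sqrt n\log(1/\lambda)} .$$

**Remark 3 (The Threshold)** For the laws used in the proof, $V$ is bounded by Khintchine's inequality. Theorem 1 therefore gives root-$n$ estimation on them once $\lambda\wedge\eta\gg\ell^3/\sqrt n$. So for $\lambda\to0$, the boundary for root-$n$ inference without sparsity is $\lambda\wedge\eta\approx n^{-1/2}$, up to logarithms.

When $G=I$, the population Dantzig selector of CNR equals the population Lasso, and part (b) applies to it. If $\lambda$ is $n^{-1/2}$ times a power of $\log n$, its minimax error decays at best logarithmically.

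## 3. Proofs

**Proof of Lemma 1.** Equation (1) is the first-order condition for the strictly convex, coercive criterion $\frac12t'Gt-st'\mathrm Ez+\sum_j\int_0^{t_j}q$. This gives existence and uniqueness. Since $\log y\le\operatorname{arcsinh}y\le\log(1+2y)$,
$$q(y)\ge\lambda-\eta\ \text{ for }y\ge(pn)^{-2},\qquad q(y)\le\lambda\ \text{ for }y\le pn/3.\tag{3}$$
In particular,
$$t'q(t)\ge(\lambda/2)(\|t\|_1-n^{-2}).\tag{4}$$

By R.1, $\|t\|_G^2+t'q(t)=st'\mathrm Ez\le\sigma\|t\|_G$. Because $yq(y)\ge y^2\dot q(y)$, this gives $\|t\|_H\le\sigma$. It also gives $t'q(t)\le\sigma^2/4$, so $\|t\|_1\le\sigma^2/(2\lambda)+n^{-2}$. Now $1/\dot q(y)=\sqrt{y^2+a^2}/\tau$ and $a\le(pn)^{-5}$, so
$$\|t\|_1/\tau\le\sum_j1/\dot q(t_j)\le(\|t\|_1+pa)/\tau\le\sigma^2/(\lambda\tau)\le\kappa .$$
Monotonicity of $q$ gives $\|t(s)-t(\tilde s)\|_G\le\sigma|s-\tilde s|$. The bound on the difference of the $q$'s follows from (1), since $|\mathrm Ez_j|\le\sigma$ and $\|Gv\|_\infty\le\|v\|_G$.

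If $\varepsilon\le1$, then $\sigma^2\le n\lambda^2/36$ and hence $\|t\|_1\le n/3$. By (3), $t$ is a $(\lambda,\eta)$-solution. Finally, $(t-s\bar t)'G(t-s\bar t)\ge0$ yields $t'q(t)\le\frac\lambda4\|t\|_1+\frac{5\lambda}4\|\bar t\|_1$. Combine this with (4). ∎

The proof of Theorem 1 uses a deterministic lemma. Let $t^0$ be one of the solutions of (1), and put $\Lambda=\operatorname{diag}\dot q(t^0)$ and $H=G+\Lambda$. Write $\|h\|_*=\|h\|_{H^{-1}}$. By Lemma 1,
$$|h'v|\le\|h\|_*\|v\|_H,\qquad \|h\|_*\le\sqrt\kappa\,\|h\|_\infty .$$
For $r\le1/10$, let
$$\mathcal N(r)=\{\varphi(u):u\in\mathbb C^p,\ \|u-q(t^0)\|_\infty\le r\tau\}.$$
Call a complex symmetric matrix $\tilde G$ *admissible* if
$$|v'(\tilde G-G)\tilde v|\le\tfrac1{10}\|v\|_H\|\tilde v\|_H\ \text{ for all }v,\tilde v,\qquad \sqrt\kappa\max_{j,k}|\tilde G_{jk}-G_{jk}|\le1 .$$
Since $\|Ge_j\|_*\le1$, an admissible matrix has $\|\tilde Ge_j\|_*\le2$.

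**Lemma 2 (Local Solvability)** *Let $\tilde G$ be admissible and let $g(t)=\tilde Gt+q(t)$.*

*(i) Let $t,t+\Delta\in\mathcal N(r)$ and $d=q(t+\Delta)-q(t)$. Then*
$$|d_j-\Lambda_j\Delta_j|\le2r\Lambda_j|\Delta_j|,\qquad|\dot q(t_j)-\Lambda_j|\le2r\Lambda_j,\qquad|d_j-\dot q(t_j)\Delta_j|\le\Lambda_j|\Delta_j||d_j|/\tau .$$

*(ii) With $h=g(t+\Delta)-g(t)$, we have $\|\Delta\|_H\le2\|h\|_*$ and $\|d\|_\infty\le\|h\|_\infty+4\|h\|_*$. The Jacobian $J$ of $g$ at $t$ is invertible, and $\|J^{-1}h\|_H\le2\|h\|_*$ for every $h$.*

*(iii) If $t\in\mathcal N(1/20)$ and $\|h\|_\infty+4\|h\|_*<\tau/20$, then $g(t^+)=g(t)+h$ has a unique solution in $\mathcal N(1/10)$. It lies in the interior and depends holomorphically on $(\tilde G,h)$.*

**Proof.** For real $u$ and $|y|\le r$, the addition formulas give
$$|\dot\varphi(u+\tau y)/\dot\varphi(u)-1|\le e^r-1,\qquad \tau|\ddot\varphi(u+\tau y)|\le e^r\dot\varphi(u).$$
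Expand $\varphi$ to first and second order along the segment from $q(t_j)$ to $q(t_j)+d_j$. The first two bounds in (i) follow from $(e^r-1)/(2-e^r)\le2r$. The third follows from
$$|d_j-\dot q(t_j)\Delta_j|\le\frac{e^r}{2(2-e^r)}\frac{|d_j|^2}{\tau},\qquad |d_j|\le1.2\,\Lambda_j|\Delta_j|.$$

By (i) and admissibility, $\|h-H\Delta\|_*\le0.3\|\Delta\|_H$. Likewise $\|(J-H)v\|_*\le0.3\|v\|_H$ for all $v$. Together with $d=h-\tilde G\Delta$, this proves (ii).

For (iii), consider the set of $y\in[0,1]$ for which $g(t^+)=g(t)+yh$ has a solution in $\mathcal N(1/10)$. It contains zero and is closed by compactness. By (ii), each such solution is unique, interior and nonsingular. So the set is also open. The holomorphic implicit function theorem completes the proof. ∎

**Proof of Theorem 1.** We use two standard inequalities.

- A real martingale starting at zero, with increments bounded by $B$ and total conditional variance at most $v$, has maximal modulus above $\sqrt{2vy}+2By$ with probability at most $2e^{-y}$ (Freedman, 1975).
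- Let $Z_i$ be independent centered complex $p\times p$ matrices with $\|Z_i\|\le B$ and $\|\sum\mathrm EZ_iZ_i^*\|\vee\|\sum\mathrm EZ_i^*Z_i\|\le v$. Then $\|\sum Z_i\|$ exceeds the same threshold with probability at most $2pe^{-y}$ (Tropp, 2012, Theorem 1.6).

An absolute constant $A\ge1$ will be fixed in Step 3, and $\varepsilon_0$ is then taken small in terms of $A$. Constants $C$ do not depend on $A$, while constants $C_A$ may. We repeatedly use
$$\kappa\ge1,\qquad\kappa/n\le\varepsilon^2,\qquad\tau\sqrt\kappa=\sigma,\qquad\sigma\sqrt{\ell/n}=\varepsilon\tau,\qquad\sigma\sqrt\kappa/n\le\varepsilon^2\tau .$$

**Step 1. Inserting the observations.** Fix $s\in\{0,1/n,\dots,1\}$. The pair $(z,t^0)$ stands for either $(sYb,\beta(s))$ or $(s\,m(W,b),\rho(s))$, and each statement applies to both. Define the complex measures
$$P^i=P+\frac1n\sum_{k\le i}w_k(\delta_{W_k}-P),$$
and put $G^i=P^ibb'$ and $M^i=P^im(W,b)$. We construct an adapted sequence $t^i\in\mathcal N(1/10)$ starting at $t^0$. Call time $i$ *good* if the following hold.

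(a) For $H,\tilde H$ ranging over the matrices of the two equations, and all $v,\tilde v$,
$$|v'(G^i-G)\tilde v|\le A\varepsilon\|v\|_H\|\tilde v\|_{\tilde H},\quad\max_{j,k}|G^i_{jk}-G_{jk}|\le A\sqrt{\ell/n},\quad\|M^i-M\|_\infty\le A\varepsilon\tau .$$

(b) $t^i\in\mathcal N(A\varepsilon)$.

(c) $F\{x:|b(x)'(t^i-t^0)|>A\sigma\varepsilon\}\le n^{-6}$.

(d) $G^it^i+q(t^i)=P^iz$.

Time zero is good. Call $W$ *regular at step $i$* if $|Y|\le\sigma$ and, for both equations,
$$|b't^0|\le\sigma,\qquad |b'(t^{i-1}-t^0)|\le A\sigma\varepsilon .$$
Let $I_i$ indicate that times $0,\dots,i-1$ are good and $W_i$ is regular. If $I_i=0$, set $t^i=t^{i-1}$.

Suppose times $0,\dots,i-1$ are good, and write $t=t^{i-1}$. Let $\mathrm E_i$ and $\|\cdot\|_{(i)}$ denote expectation and $L^2$ norm over $(W_i,w_i)$ given the past. By R.2 and (c), $W_i$ is irregular with conditional probability at most $3n^{-6}$.

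Lemmas 1 and 2(i) bound both $\|t^0\|_1$ and $\|t-t^0\|_1$ by $\tau\kappa=\sigma\sqrt\kappa$. With (c), this gives
$$\sup_x|b(x)'t|\le\sigma\sqrt n,\qquad\|t-t^0\|_G\le2A\sigma\varepsilon,\qquad\|t\|_G\le2\sigma.\tag{5}$$
Let $\xi(t)=z-bb't-(\mathrm Ez-Gt)$, evaluated at $W_i$, and abbreviate $\xi=\xi(t)$. Then $\mathrm E_i\xi=0$. For any $v$ determined by the past, R.1 and (5) give
$$I_i\|\xi\|_\infty\le6\sigma,\qquad\|I_iv'\xi\|_{(i)}\le6\sigma\|v\|_G,\qquad\|v'\xi\|_{(i)}\le5\sigma\sqrt n\|v\|_G.\tag{6}$$

Fix a regular $W_i$, and replace $w_i$ by any $w$ with $|w|<3$. The matrix $\tilde G=G^{i-1}+w(bb'-G)/n$ is admissible, by (a) and $\|b\|_*^2\le\kappa$. Equation (d) at time $i$ reads $g(t^i)=g(t)+w\xi/n$. Lemma 2(iii) applies because $\sigma\sqrt\kappa/n\le\varepsilon^2\tau$, and we define $t^i$ to be its solution.

The increments $\Delta=t^i-t$ and $d=q(t^i)-q(t)$ are holomorphic in $w$ and vanish at $w=0$. By Lemma 2(ii),
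$$\|\Delta\|_H+\|d\|_\infty\le C\sigma\sqrt\kappa/n,\qquad\sup_x|b(x)'\Delta|\le C\sigma\varepsilon^2.\tag{7}$$

**Step 2. Variances of the increments.** We show that the factor $\sqrt\kappa$ in (7) disappears in mean square along any fixed direction. Let $J=G^{i-1}+\operatorname{diag}\dot q(t)$ and $\nu_j=d_j-\dot q(t_j)\Delta_j$. Subtracting the equations at consecutive times gives
$$J\Delta+\nu=G^{i-1}\Delta+d=\frac{w_i}n\{I_i\xi-(bb'-G)\Delta\}.\tag{8}$$

Let $h$ be determined by the past, and put $v=J^{-1}h$. Then $\|v\|_H\le2\|h\|_*$, and $h'\Delta=v'J\Delta$ because $J$ is symmetric. By (7),
$$\|v'(bb'-G)\Delta\|_{(i)}\le C\sigma\varepsilon^2\|v\|_H .$$
Put $D=\max_j\|d_j\|_{(i)}$. Lemma 2(i) and the Cauchy–Schwarz inequality give
$$|v'\nu|\le\frac{\|\Delta\|_H}{\tau}\Big(\sum_j\Lambda_j|v_j|^2|d_j|^2\Big)^{1/2},\qquad\text{so}\qquad\|v'\nu\|_{(i)}\le C\varepsilon^2D\|v\|_H .$$
Therefore
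$$\|h'\Delta-I_iw_iv'\xi/n\|_{(i)}\le C\varepsilon^2(\sigma/n+D)\|h\|_*.\tag{9}$$

Take $h=G^{i-1}e_j$, for which $\|h\|_*\le2$. The second equality in (8), together with (6), (7) and (9), gives $D\le C\sigma/n+C\varepsilon^2D$. Since $D$ is finite and $\varepsilon$ is small, we obtain
$$\max_j\|d_j\|_{(i)}\le C\sigma/n,\qquad\|h'\Delta\|_{(i)}\le C\sigma\|h\|_*/n.\tag{10}$$

By (a), (b) and Lemma 2(i), $\|(J^{-1}-H^{-1})h\|_H\le6A\varepsilon\|h\|_*$. By regularity and (5), $\|I_iv'(\xi(t)-\xi(t^0))\|_{(i)}\le3A\sigma\varepsilon\|v\|_G$ for any $v$ determined by the past. Hence (9) also gives
$$\|h'\Delta-I_iw_ih'H^{-1}\xi(t^0)/n\|_{(i)}\le C_A\sigma\varepsilon\|h\|_*/n.\tag{11}$$

**Step 3. All times are good.** For regular $W_i$, (8) shows that the derivatives of $h'\Delta$ and $d_j$ at $w=0$ have the form $v'\xi/n$. For $h'\Delta$, we have $v=J^{-1}h$. For $d_j$, we have $v=e_j-J^{-1}G^{i-1}e_j$, so $\|v\|_G\le5$. By (2), the conditional mean of either increment is exactly
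$$\mathrm E_i[I_iv'\xi]/n=-\mathrm E_i[(1-I_i)v'\xi]/n .$$
By (6) and the Cauchy–Schwarz inequality, its modulus is at most $C\sigma\|v\|_Gn^{-3}$.

Apply Freedman's inequality with $y=20\ell$ to the real and imaginary parts of the centered increments, using (7) and (10). The increments vanish after the first time that is not good. For each fixed $j$ and $x$, taking $h=b(x)$, each of the bounds
$$\max_i|q(t^i_j)-q(t^0_j)|\le C\sigma\sqrt{\ell/n}=C\varepsilon\tau,\qquad\max_i|b(x)'(t^i-t^0)|\le C\sigma\sqrt{\kappa\ell/n}=C\sigma\varepsilon$$
fails with probability at most $4(pn)^{-20}$. These constants do not depend on $A$, so we choose $A$ to exceed them. A union bound over $j$ then gives (b) at all times. Fubini's theorem and Markov's inequality give (c) at all times. The total failure probability is at most $Cn^{-14}$.

The entrywise bounds in (a) follow from Hoeffding's inequality. For the bilinear bound, let $\underline H$ be $G$ plus the entrywise minimum of the two matrices $\Lambda$. Then $b'\underline H^{-1}b\le2\kappa$ and $G\preceq\underline H$. Apply the matrix inequality to
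$$Z_k=w_k\,\underline H^{-1/2}\{b(X_k)b(X_k)'-G\}\underline H^{-1/2}/n,$$
with $B=4\kappa/n$ and $v=8\kappa/n$. Since $\underline H$ is dominated by both matrices $H$, (a) holds at all times with probability at least $1-Cn^{-14}$, for $A$ large.

Finally, the probability that some $W_i$ is irregular while all earlier times are good is at most $3n^{-5}$. Outside these events, induction shows that all times are good and all $I_i$ equal one.

Put $\bar w=n^{-1}\sum_iw_i$. Let $\mathcal E$ be the event that this conclusion holds for all $n+1$ values of $s$, and that $|\bar w-1|\le C\sqrt{\ell/n}$. Then $\mathrm P(\mathcal E^c)\le Cn^{-4}$.

**Step 4. Identifying the estimator.** Work on $\mathcal E$, and let $\zeta=1/\bar w-1$. Then
$$|\zeta|\le2|\bar w-1|\le C\sqrt{\ell/n},\qquad \hat{\mathbb E}=P^n+\zeta(P^n-P).$$
In particular, $\hat G$ is admissible. With $g(t)=\hat Gt+q(t)$, condition (d) gives
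$$h:=\hat{\mathbb E}z-g(t^n)=\zeta\{q(t^n)-q(t^0)+G(t^n-t^0)\}.$$
By (b) and (5), $\|h\|_\infty+\|h\|_*\le C_A|\zeta|\sigma\varepsilon\le C_A\varepsilon^2\tau$. Lemma 2 yields a root $\hat t_s$ of the sample equation with
$$\hat t_s\in\mathcal N(C_A\varepsilon)\subset\mathcal N(1/20),\qquad\|\hat t_s-t^n\|_H\le C_A|\zeta|\sigma\varepsilon.\tag{12}$$

We check that these roots lie on the path in Definition 3. All observations are regular, so $\|\hat\mu\|_\infty\vee\|\hat M\|_\infty\le4\sigma$. By Lemma 2(iii), $\hat t_s$ continues through nonsingular roots over $[s,s+1/n]$, inside the set $\mathcal N(1/10)$ attached to $s$. The root $\hat t_{s+1/n}$ lies in the same set, because $q(t^0)$ moves by at most $2\sigma/n\le\tau/20$ (Lemma 1). By uniqueness, the continuation ends at $\hat t_{s+1/n}$. Since $\hat t_0=0$, the paths exist and end at the roots in (12) for $s=1$.

**Step 5. Expanding the functional.** Take $s=1$, and write $\beta^i,\rho^i$ for the two sequences. Put $T^i=P^iS_c(\beta^i,\rho^i)$, so that $T^0=\theta_c$. For any complex measure $Q$ with moments $G_Q,\mu_Q,M_Q$,
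$$\begin{aligned}&QS_c(\beta+\Delta_\beta,\rho+\Delta_\rho)-QS_c(\beta,\rho)\\&\qquad=(M_Q-cG_Q\rho)'\Delta_\beta+c(\mu_Q-G_Q\beta)'\Delta_\rho-c\Delta_\rho'G_Q\Delta_\beta.\end{aligned}\tag{13}$$
Let $h^i_\beta=(1-c)M^i+c\,q(\rho^i)$ and $h_\rho^i=c\,q(\beta^i)$. In either dual norm, $\|h^0\|_*\le2\sigma$ by R.1 and Lemma 1, and $\|h^i-h^0\|_*\le A\sigma\varepsilon$ at good times. When $I_i=1$, (13) and (d) give
$$T^i-T^{i-1}=\frac{w_i}n(\delta_{W_i}-P)S_c(\beta^i,\rho^i)+(h_\beta^{i-1})'\Delta_\beta+(h_\rho^{i-1})'\Delta_\rho-c\Delta_\rho'G^{i-1}\Delta_\beta .$$

We compare this with $w_i\psi_c(W_i)/n$ term by term. First,
$$S_c(\beta^i,\rho^i)-S_c(\beta_0,\rho_0)=m(W,b)'(\beta^i-\beta_0)+c\,b'(\rho^i-\rho_0)(Y-b'\beta^i)-c\,(b'\rho_0)\,b'(\beta^i-\beta_0).$$
On $\{I_i=1\}$, at $W=W_i$, this has conditional $L^2$ norm at most $C_A\sigma^2\varepsilon$. For the first summand, apply R.1 and (5) to $\beta^{i-1}-\beta_0$, and use $|m(W,b)'\Delta_\beta|\le\sigma\sqrt\kappa\|\Delta_\beta\|_H$. The other summands are bounded pointwise, by regularity and (7). The $P$-integral of the difference obeys the same bound, by (13), (5) and (7).

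In the two linear terms, (10) lets us replace $h^{i-1}$ by $h^0$, and then (11) applies. The bilinear term is at most $C\sigma^2\kappa/n^2$, by (a) and (7). Thus
$$R_i:=I_i\{T^i-T^{i-1}-w_i\psi_c(W_i)/n\}\qquad\text{satisfies}\qquad\|R_i\|_{(i)}\le C_A\sigma^2\varepsilon/n .$$

For regular $W_i$, $R_i$ is holomorphic in $w_i$ and vanishes at zero. Its derivative there is $n^{-1}$ times a function of $W_i$ that has $P$-mean zero. By (5) and (6), that function has $L^2(P)$ norm at most $C\sigma^2\sqrt n$. As in Step 3, $|\mathrm E_iR_i|\le C\sigma^2n^{-3}$. Orthogonality of martingale differences now gives
$$\mathrm E\Big|\sum_iR_i\Big|^2\le C_A\sigma^4\varepsilon^2/n.\tag{14}$$
On $\mathcal E$, we have $T^n-\theta_c=n^{-1}\sum_iw_i\psi_c(W_i)+\sum_iR_i$.

Up to centering, $\psi_c$ is a sum of boundedly many terms $z'v$ and $(b'v)(b't^0)$, with $\|v\|_H\le2\sigma$ for one of the two matrices $H$. Terms of the second kind are bounded by $2\sigma^2\kappa$ everywhere. So R.1 and R.2 give $V\le C\sigma^4$. Hence $\mathrm E|T^n-\theta_c|^21_{\mathcal E}\le C_A\sigma^4/n$.

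It remains to pass from $T^n$ to $\tilde\theta$. On $\mathcal E$,
$$\tilde\theta-T^n=\hat{\mathbb E}\{S_c(\hat\beta,\hat\rho)-S_c(\beta^n,\rho^n)\}+\zeta\{T^n-PS_c(\beta^n,\rho^n)\}.$$
Apply (13) with $Q=\hat{\mathbb E}$ at $(\hat\beta,\hat\rho)$. The coefficient vectors have dual norm at most $C\sigma$, so (12) bounds the first term by $C_A|\zeta|\sigma^2\varepsilon$. The second term is at most $|\zeta|(|T^n-\theta_c|+C_A\sigma^2\varepsilon)$.

We have $|\zeta|\le C\varepsilon$ on $\mathcal E$ and $\mathrm E|\zeta|^21_{\mathcal E}\le12/n$. Therefore $\mathrm E|\tilde\theta-T^n|^21_{\mathcal E}\le C_A\sigma^4\varepsilon^2/n$. With (14), this proves the theorem. ∎

**Proof of Corollary 1.** The $K$ events in Theorem 1 hold together with probability at least $1-CKn^{-4}$. By Markov's inequality, the average of the $K$ squared remainders is $o_P(V)$. So we may replace each $\tilde\theta_k-\theta_c$ by $n^{-1}\sum_iw_{ik}\psi_c(W_i)$.

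Let $\omega_i=K^{-1}\sum_k\operatorname{Re}w_{ik}$. Since $\mathrm Ew=1$, $\mathrm Ew^2=0$ and $|w|=2$, the vector
$$\psi_c(W_i)\,(\omega_i,\operatorname{Im}w_{i1},\dots,\operatorname{Im}w_{iK})$$
is centered with covariance $V\operatorname{diag}(1+1/K,2,\dots,2)$. For fixed $K$, Lyapunov's theorem gives the $t_K$ limit.

If $K\to\infty$, then $(nV)^{-1/2}\sum_i(\omega_i-1)\psi_c(W_i)$ has variance $1/K\to0$. Put $\hat V=n^{-1}\sum_i\psi_c(W_i)^2$. The third-moment condition gives $\hat V/V\to_P1$. Given the data, the variables $n^{-1/2}\sum_i\operatorname{Im}(w_{ik})\psi_c(W_i)$ are i.i.d. in $k$, with second moment $2\hat V$ and fourth moment at most $C\hat V^2$. Chebyshev's inequality finishes the proof. ∎

**Proof of Corollary 2.** The identity follows from $\theta^*=\mathrm E\alpha^*\gamma^*$ and $\theta_1=\mathrm E\alpha^*\gamma_0+\mathrm E\alpha_0(\gamma^*-\gamma_0)$. The coverage statement then follows from Corollary 1.

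Next, $\theta^*-\theta_1=\mathrm Er_\alpha r_\gamma+(\rho^*-\rho_0)'G(\beta^*-\beta_0)$. Let $\delta=\beta_0-\beta^*$. The last term is at most $\lambda\|\delta\|_1$ in absolute value, since $G(\rho^*-\rho_0)=q(\rho_0)$. If $T$ is the support of $\beta^*$, then (3) gives
$$k_0\|\delta\|_2^2\le\delta'G\delta=-\delta'q(\beta_0)\le\lambda\|\delta_T\|_1-\tfrac\lambda2(\|\delta_{T^c}\|_1-n^{-2}).$$
Using $\|\delta_T\|_1\le\sqrt{|T|}\,\|\delta\|_2$ and maximizing over $\|\delta\|_2$, we get $\|\delta\|_1\le9\lambda|T|/(8k_0)+n^{-2}$. The same argument applies with $\rho$ in place of $\beta$. ∎

**Proof of Theorem 2.** Let $X$ be uniform on $\{-1,1\}^p$. In both constructions, $\|\mu\|_2\vee\|M\|_2\le2$ and $Y$ is sub-Gaussian. Khintchine's inequality gives R.1 with an absolute constant. By Remark 1, all the laws below belong to $\mathcal P$.

*Part (a).* Put $h=\frac12\sqrt{\log p/n}\le\frac12$ and $k=\lfloor h^{-2}\rfloor$. Then $\frac12\le kh^2\le1$, and $k\le n$ for large $n$. Let $Y\in\{-1,1\}$, and note that $M=\mu$.

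Under the null, $Y$ is an independent fair sign, so $\theta(P)=0$. Under the alternative, draw a uniform subset $T$ of size $k$ and let
$$\mathrm E[Y\mid X]=f_T(X)=\sin\Big(h\sum_{j\in T}X_j\Big).$$
Then $\mu_j=\sin h\,\cos^{k-1}h\ge0.42h$ for $j\in T$, and $\mu_j=0$ otherwise. Since $|\beta_j(P)-\mu_j|\le\lambda\le h/5$,
$$\theta(P)\ge k(0.42h)(0.22h)>1/25 .$$

For two subsets with $|T\cap\tilde T|=r$,
$$0\le\mathrm Ef_Tf_{\tilde T}=\tfrac12\cos^{2(k-r)}(h)\{1-\cos^r(2h)\}\le rh^2 .$$
Bound the hypergeometric moment generating function by the binomial one. The chi-square divergence of the mixture from the null then satisfies
$$1+\chi^2\le\mathrm Ee^{nh^2r}\le(1+kp^{-3/4})^k\le\exp(n^{-1/4})\to1 .$$
So the sum of the two error probabilities of any test is at least $1-o(1)$. Thresholding $\check\theta$ at $1/50$ proves (a).

*Part (b).* Let $k=\lfloor\lambda^{-2}\rfloor\le n$, and take the direction $M=k^{-1/2}\sum_{j\le k}e_j$. Let $B$ be the $n\times k$ matrix of the first $k$ covariates. For an absolute $C_1\ge1$, $\mathrm P(\|B\|>C_1\sqrt n)\to0$ (Vershynin, 2018, Theorem 4.4.5). Put $h=1/(C_1\sqrt n)\le\lambda$.

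Let $Y=X'\mu+N(0,1)$, where $\mu_j=\lambda+hx_j$ with $|x_j|\le1$ for $j\le k$, and $\mu_j=0$ otherwise. Eventually $\eta<\lambda$, and Definition 1 then forces $|\beta_j(P)-h(x_j)_+|\le\eta+(pn)^{-2}$ for $j\le k$. Thus
$$|\theta(P)-T|\le\sqrt k(\eta+n^{-4}),\qquad T:=\frac h{\sqrt k}\sum_{j\le k}(x_j)_+.\tag{15}$$

For every even $L$, there are symmetric laws $\pi_0,\pi_1$ on $[-1,1]$ with the same first $L$ moments and with $\int|x|\,d(\pi_1-\pi_0)\ge c_1/L$, where $c_1>0$ is absolute. This is Lemma 1 of Cai and Low (2011), combined with Bernstein's approximation bound for $|x|$. Take $L=2\lceil\log k\rceil$, and draw the $x_j$ independently from $\pi_0$ or from $\pi_1$.

The two prior means of $T$ differ by at least
$$D=\frac{c_2}{\lambda\sqrt n\log(1/\lambda)}$$
for an absolute $c_2>0$. The prior standard deviations are at most $h=o(D)$. Choose $c_0=c_2/8$. By (15), the two priors concentrate $\theta(P)$ on sets separated by at least $D/2>2r_n$.

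It remains to compare the two mixtures of the data. Suppose $\|B\|\le1/h$. The response vector can then be simulated from $Z\sim N((\mu_j)_{j\le k},h^2I)$ as $BZ+N(0,I-h^2BB')$. It therefore suffices to compare the laws of $Z$.

Let $\phi$ be the standard normal density and $\mathrm{He}_r$ the Hermite polynomials. After standardization, the two densities of a coordinate of $Z$ differ by
$$\phi(y)\sum_{r>L}\frac{\mathrm{He}_r(y)}{r!}\int x^r\,d(\pi_1-\pi_0).$$
By orthogonality and the Cauchy–Schwarz inequality, their total variation distance is at most $(\sum_{r>L}1/r!)^{1/2}$. The two mixtures of the data are thus within
$$k\Big(\sum_{r>L}1/r!\Big)^{1/2}+\mathrm P(\|B\|>1/h)\to0$$
in total variation. The testing argument of part (a) completes the proof. ∎
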